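\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{alg}{Algorithm}
\def\eps{\varepsilon}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\O{\mathcal{O}}
\def\N{\mathcal{N}}
\DeclareMathOperator{\tr}{tr}

\title{A black-box subgradient method attains the smoothing rate\\
on sums of Euclidean norms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines, up to logarithmic factors, how many subgradient
evaluations are needed to minimize a sum of Euclidean norms of affine maps plus
a known convex function. The oracle reports only the value and one subgradient
of the whole sum. We give a randomized method that returns a certified
$\eps$-solution after $\O(T\ln^4T)$ expected calls, where $T=2+GR/\eps$, $R$ is
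the diameter of the domain, and $G$ is the sum of the operator norms of the
hidden matrices. The dimension, the number of terms, and their ranks do not
enter. Thus the order $1/\eps$ of Nesterov's smoothing, which works with the
matrices themselves, can be reached in the black-box model, where the general
bound is $1/\eps^2$. For sums of norms raised to an unknown power
$1+\nu\in[1,2]$, the same method reaches the order $\eps^{-1/(1+\nu)}$, and
$\eps^{-(1-\nu)/(2+2\nu)}$ under strong convexity. Lower bounds for randomized
methods show that these exponents are optimal.
\end{abstract}

\section{Introduction}
Let $\R^n$ carry the Euclidean norm. Let $C\subset\R^n$ be a nonempty compact
convex set of diameter at most $R$, and let $\psi:C\to\R$ be convex and
continuous. Both are known. We study the problem
\begin{equation}\label{e.prob}
h^*:=\min_{x\in C}\ h(x),\qquad h(x):=f(x)+\psi(x),
\end{equation}
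where $h$ is $\mu$-strongly convex for some $\mu\ge0$. The convex function
$f:\R^n\to\R$ is available only through an oracle returning $f(x)$ and one
subgradient $\nabla f(x)$ at any $x\in\R^n$. A point $x\in C$ with
$h(x)\le h^*+\eps$ is an $\eps$-solution.

A \emph{profile} is a convex function $\varphi:[0,\infty)\to[0,\infty)$ with
$\varphi(0)=0$ that is differentiable on $(0,\infty)$ and for which
$\varphi'(t)/t$ is nonincreasing. Examples are $t$, the powers $t^{1+\nu}$ with
$\nu\in[0,1]$, and the Huber functions. We assume the following.

\medskip\noindent
{\bf (H1)} The function $f$ is a finite sum
\begin{equation}\label{e.class}
f(x)=\sum_j\varphi_j(\|A_jx-b_j\|)+\sum_i\chi_i(B_ix)+f_0(x),
\end{equation}
where the $\varphi_j$ are profiles, the $\chi_i$ are convex and $1$-Lipschitz,
and $f_0$ is convex with an $L$-Lipschitz gradient. The matrices $A_j$ and $B_i$
have arbitrary numbers of rows.

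\medskip\noindent
No part of this representation is given to the method. Our subject is the first
sum, whose terms we call \emph{radial}. The model case is
\begin{equation}\label{e.model}
f(x)=\langle c,x\rangle+\sum_j\|A_jx-b_j\|^{1+\nu},\qquad
\sum_j\|A_j\|^{1+\nu}\le G,\qquad \nu\in[0,1].
\end{equation}

\subsection{Motivation \& history}
For convex functions with $\nu$-H\"older subgradients, the dimension-free oracle
complexity has order $\eps^{-2/(1+3\nu)}$. The case $\nu=0$ is the bound
$\eps^{-2}$ of {\sc Nemirovski \& Yudin} \cite{NemY}. The methods of {\sc Lan}
\cite{Lan} and {\sc Nesterov} \cite{NesU} attain this order without knowing
$\nu$, and {\sc Ahookhosh} \cite{Aho} gave schemes that also exploit strong
convexity. He observed that on sums of nonsmooth terms these schemes do far
better than the subgradient method, although the guarantees coincide
\cite[Sections 1.2 and 5.3]{Aho}. This raises the question of whether natural
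sums of nonsmooth terms are really as hard as general nonsmooth functions when
only the oracle of the sum is available.

Sums of Euclidean norms are the basic case. They include isotropic total
variation, overlapping group penalties, and facility location. If the matrices
are known, one can use interior-point methods \cite{ACCO} or the smoothing of
{\sc Nesterov} \cite{NesS}, which needs $\O(1/\eps)$ iterations; see
{\sc Xin \& Deng} \cite{XinD} for the smoothing of $p$th powers. These techniques
modify each term separately, which the oracle of the sum does not allow. A single
norm can be squared, but this device is lost once a second term is added.

Several black-box approaches use other kinds of structure. The randomized
smoothing of {\sc Duchi} et al.\ \cite{DBW} reduces the number of sequential
steps, but its total number of calls keeps the order $\eps^{-2}$.
{\sc Diakonikolas \& Guzm\'an} \cite{DiaG} replace the Lipschitz constant by the
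local variation of subgradients, which is not small at the kink of a norm.
{\sc Lin \& Zhang} \cite{LinZ} treat functions made of unknown smooth pieces,
whereas a norm has unbounded curvature near its kink.

The closest work is that of {\sc Bullins} et al.\ \cite{BGMM} and
{\sc Mart\'inez-Rubio \& Guzm\'an} \cite{MarG}. They obtain faster rates for
$\ell_q$-Lipschitz functions on $\ell_p$-balls with $p<q$. The method of
\cite{MarG} is a level method \cite{LNN} whose center moves little, and
{\sc Mart\'inez-Rubio} et al.\ \cite{MBGM} couple it with descent steps. Their
gain comes from a mismatch between the two norms. In \eqref{e.model} there is no
such mismatch, since $C$ may be a Euclidean ball and the $A_j$ may have full
rank. We know of no published black-box bound for \eqref{e.model} with $\nu=0$
that depends only on $GR/\eps$ and improves on $(GR/\eps)^2$.

\begin{table}[htbp]
\centering
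\caption{Dependence on $\eps$ of the number of oracle calls for \eqref{e.model},
omitting logarithms. The exponents obtained here are optimal.}
\label{t.comp}
\medskip
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|c|c|}\hline
&\multicolumn{2}{c|}{{\bf Convex}}&\multicolumn{2}{c|}{{\bf Strongly convex}}\\
\cline{2-5}
&\cite{Aho,NesU}&this paper&\cite{Aho}&this paper\\ \hline
$\nu=0$&$\eps^{-2}$&$\eps^{-1}$&$\eps^{-1}$&$\eps^{-1/2}$\\ \hline
$0<\nu<1$&$\eps^{-2/(1+3\nu)}$&$\eps^{-1/(1+\nu)}$&
$\eps^{-(1-\nu)/(1+3\nu)}$&$\eps^{-(1-\nu)/(2+2\nu)}$\\ \hline
\end{tabular}
\end{table}

\subsection{Contribution}
For a representation \eqref{e.class} and real $r,N>0$, put
\begin{equation}\label{e.Omega}
\begin{split}
\Omega(r,N)&:=\sum_j\varphi_j\Big(\frac{r\|A_j\|}{N}\Big)
+\sum_i\frac{r\|B_i\|_F}{N}+\frac{Lr^2}{N^{3/2}},\\
T(r,\eps)&:=\min\{N\ge2\mid\Omega(r,N)\le\eps\}.
\end{split}
\end{equation}
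We give one method that solves every problem satisfying (H1) with
$\O(T\ln^4T)$ expected oracle calls, where $T=T(R,\eps)$ and the constant is
absolute (Theorem \ref{t.main}). It needs none of the quantities in
\eqref{e.Omega}, and its output is always an $\eps$-solution. For every profile,
a single radial term already forces the error $\varphi(c_1R\|A\|/N)$ after $N$
calls, with an absolute $c_1>0$ (Theorem \ref{t.lower}). Together these results
give Table \ref{t.comp}.

The main point is that radial terms are charged by their \emph{operator} norms.
This is impossible for the terms $\chi_i(B_ix)$, because $B_1=I$ already gives
all $1$-Lipschitz convex functions. Two estimates make it possible for radial
terms. Let $P$ be the projector onto the span of the steps made so far.
\begin{itemize}
\item We query at pairs $y\pm w$, with $w$ Gaussian in the range of $P$. The
residual of a radial term concentrates near a sphere, where the term is nearly
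quadratic. The average over a pair therefore has noise of relative size only
$\|A_j\|/\|A_jP\|_F$.
\item A multiplicative update of the metric makes the steps $u_k$ satisfy
$\sum_k\|Au_k\|\le R\|AP\|_F$ up to logarithms, for \emph{all} matrices $A$ at
once.
\end{itemize}
The error is the product of noise and step, so the Frobenius norms cancel in each
hidden term.

Section \ref{s.method} presents the method and its analysis, and Section
\ref{s.lower} proves the lower bounds. Section \ref{s.appl} discusses the
auxiliary problems and some examples. Section \ref{s.final} states what remains
open.

\subsection{Preliminaries \& notation}
For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Frobenius
norm. The projection onto a closed convex set $Q$ is $\Pi_Q$. The symbols
$\lesssim$ and $\O$ hide absolute constants. The oracle and all choices made by
the methods are assumed measurable.

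If $U$ is a $b$-Lipschitz function of a standard Gaussian vector $\gamma$, then
(see \cite{BLM})
\begin{equation}\label{e.gauss}
\operatorname{Var}U\le b^2,\qquad
\mathbb{P}(|U-\E U|\ge bt)\le2e^{-t^2/2},\qquad \E[\gamma U]=\E\nabla U .
\end{equation}

For a profile $\varphi$ we write $\omega(t):=\varphi'(t)/t$. As $\varphi'$ is
nondecreasing and $\omega$ is nonincreasing, we have
$t\varphi'(t)\le2\varphi(t)$ and $a\varphi(t)\le\varphi(at)\le a^2\varphi(t)$ for
$a\ge1$. Consequently, for $a\ge1$,
\begin{equation}\label{e.scale}
a^{-2}\Omega(r,N)\le\Omega(r,aN)\le a^{-1}\Omega(r,N),\qquad
\Omega(ar,N)\le a^2\Omega(r,N).
\end{equation}
The next statement is the only property of radial terms that we need.

\begin{prop}\label{p.sphere}
Let $g$ be a subgradient of $\varphi(\|A\cdot-b\|)$ at $x$, and let $\sigma>0$.
Then
\[
g=A^T\big(\omega(\sigma)(Ax-b)+e\big)\quad\text{with}\quad
\|e\|\le\omega(\sigma)\,\big|\,\|Ax-b\|-\sigma\big| .
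\]
\end{prop}

\begin{proof}
Let $t=\|Ax-b\|$. If $t>0$, then $g=\omega(t)A^T(Ax-b)$, so we may take $e$ with
$\|e\|=|\varphi'(t)-\omega(\sigma)t|$. By the monotonicity of $\varphi'$ and
$\omega$, the number $\varphi'(t)$ lies between $\omega(\sigma)\sigma$ and
$\omega(\sigma)t$. If $t=0$, then $g=A^Te$ with
$\|e\|\le\varphi'(0+)\le\omega(\sigma)\sigma$.
\end{proof}

\section{An accelerated level method with subspace smoothing}\label{s.method}
We begin with the center used by the method. For a nonempty closed convex subset
$Q$ of the unit ball, a matrix $\Sigma\succeq0$, and $\xi\sim\N(0,\Sigma)$, define
\[
\Psi_Q(\xi):=\max_{z\in Q}\big\{\langle\xi,z\rangle-\tfrac12\|z\|^2\big\},\qquad
W(Q,\Sigma):=\E\,\Psi_Q(\xi),\qquad \zeta(Q,\Sigma):=\E\,\Pi_Q\xi\in Q .
\]
The gradient $\nabla\Psi_Q=\Pi_Q$ is $1$-Lipschitz. Hence, for $S\succeq0$,
\begin{equation}\label{e.W}
W(Q,0)\le0,\qquad W(Q,\Sigma)\ge-\tfrac12,\qquad
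W(Q,\Sigma+S)\le W(Q,\Sigma)+\tfrac12\tr S .
\end{equation}
The point $\zeta$ is a regularized Steiner point. The following estimate adapts
the movement bound of {\sc Bubeck} et al.\ \cite{BKLLS}.

\begin{prop}\label{p.center}
Let $Q'\subseteq Q$ be nonempty, closed, and convex, and let $\tr\Sigma\le1$. Put
$d=W(Q,\Sigma)-W(Q',\Sigma)$ and $u=\zeta(Q',\Sigma)-\zeta(Q,\Sigma)$. Then, for
every $\kappa>0$,
\[
\|u\|^2\le2d,\qquad \|\Sigma^{1/2}u\|\le2\kappa d+2e^{-\kappa^2}.
\]
\end{prop}

\begin{proof}
Let $Y=\Psi_Q(\xi)-\Psi_{Q'}(\xi)$, so that $\E Y=d$. By strong concavity of the
maximized function, and since both sets lie in the unit ball,
\[
\tfrac12\|\Pi_Q\xi-\Pi_{Q'}\xi\|^2\le Y\le2\|\xi\|+\tfrac12 .
\]
Jensen's inequality gives the first claim. Write $\xi=\Sigma^{1/2}\gamma$. By
\eqref{e.gauss}, $\Sigma^{1/2}u=-\E[\gamma Y]$. Thus, for some standard normal
variable $Z$,
\[
\|\Sigma^{1/2}u\|=\E[ZY]\le2\kappa d+\big(\E(Z-2\kappa)_+^2\big)^{1/2}(\E Y^2)^{1/2}.
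\]
It remains to use $\E(Z-2\kappa)_+^2\le\frac12e^{-2\kappa^2}$ and
$(\E Y^2)^{1/2}\le\frac52$.
\end{proof}

The center therefore moves little in directions where $\Sigma$ is large. We shall
enlarge $\Sigma$ along past steps, in a manner resembling the space dilation of
{\sc Shor} \cite{Shor}. The next result shows that no direction can then be used
often.

\begin{prop}\label{p.matrix}
Let $S_0=I$ and $S_{k+1}=S_k+S_k^{1/2}V_kS_k^{1/2}$ with $0\preceq V_k\preceq I$.
If $S_K\preceq\Lambda I$, then
\[
\sum_{k<K}V_k\preceq\frac{2}{\pi^2}(4+\ln\Lambda)^2I .
\]
\end{prop}

\begin{proof}
For $t>0$ let $T_k(t)=(tS_k)^{1/2}(S_k+tI)^{-1}$, and let $U=S_k^{1/2}V_k^{1/2}$.
Since $U^T(S_k+tI)^{-1}U\preceq I$, the Woodbury identity yields
\[
(S_k+tI)^{-1}-(S_{k+1}+tI)^{-1}\succeq\tfrac12(S_k+tI)^{-1}UU^T(S_k+tI)^{-1}
=\frac1{2t}T_k(t)V_kT_k(t).
\]
Summing over $k$, we obtain for each unit vector $e$
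\[
\sum_{k<K}\|V_k^{1/2}T_k(t)e\|^2\le2t\Big(\frac1{1+t}-\frac1{\Lambda+t}\Big)
\le2\min\{t,1,\Lambda/t\}.
\]
Diagonalizing $S_k$ shows that $\int_0^\infty T_k(t)\,dt/t=\pi I$. Minkowski's
inequality now gives
\[
\pi\Big(\sum_{k<K}\|V_k^{1/2}e\|^2\Big)^{1/2}
\le\int_0^\infty\sqrt{2\min\{t,1,\Lambda/t\}}\,\frac{dt}t=\sqrt2\,(4+\ln\Lambda).
\qedhere
\]
\end{proof}

\subsection{A gap reduction algorithm}
Suppose that $\bar x\in C$ and $r,\eta>0$ satisfy
\begin{equation}\label{e.input}
h(\bar x)-h^*\le4\eta,\qquad \|\bar x-x^*\|\le r\ \text{ for some minimizer }x^*.
\end{equation}
We want to reduce the gap to $3\eta$ within $N\ge64$ iterations. The substitution
$x\mapsto\bar x+rx$ preserves (H1) and turns $\Omega(r,N)$ into $\Omega(1,N)$. In
this subsection we therefore take $\bar x=0$ and $r=1$. We set
$X:=\{x\in C\mid\|x\|\le1\}$, $\lambda:=h(0)-2\eta$, and
\[
\kappa:=\sqrt{\ln N}\ge2,\qquad \alpha:=\frac{64}N,\qquad
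\tau:=\frac{144\kappa}N,\qquad \beta:=\frac1{300\kappa},\qquad \rho:=N^{-3/2}.
\]
Each matrix $\Sigma_k$ below defines
\[
M_k:=\Sigma_k+I/N,\qquad \|u\|_k:=\langle M_ku,u\rangle^{1/2},\qquad
m_k(u):=\|u\|_k+\|u\|^2 .
\]

\begin{alg}[gap reduction]\label{a.stage}
Set $x_0=0$, $Q_0=X$, and $\Sigma_0=P_0=0$. For $k=0,\dots,N-1$:
\begin{enumerate}
\item Choose $z_k\in Q_k$ with $\|z_k-\zeta(Q_k,\Sigma_k)\|\le1/N$. Put
$y_k=(1-\alpha)x_k+\alpha z_k$.
\item Draw independent $w_k,w_k'\sim\N(0,\rho^2P_k)$. Let $\ell_k$ be the average
of the linearizations of $f$ at $y_k\pm w_k$, and let $g_k$ be its slope. Let
$g_k'$ be the average of the subgradients at $y_k\pm w_k'$.
\item Put $Q_{k+1}=\{x\in Q_k\mid\ell_k(x)+\psi(x)\le\lambda\}$. Let $u_k$
minimize $m_k$ over $Q_{k+1}-z_k$. If $Q_{k+1}$ is empty, put $u_k=-z_k$.
\item Let $q_k(v)=\langle g_k',v\rangle+\psi(z_k+v)$ and
$q_k^*(t)=\min\{q_k(v)\mid z_k+v\in X,\ \|v\|_k\le t\}$. Let $v_k$ attain
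$q_k^*(2\tau)$, and put
\[
\Gamma_k=q_k^*(\tau)-q_k^*(2\tau),\qquad \theta_k=\frac\eta{\eta+\Gamma_k},\qquad
x_{k+1}=x_k+\alpha\theta_k(z_k+v_k-x_k).
\]
\item Let $P_{k+1}$ be the orthogonal projector onto the span of
$u_0,v_0,\dots,u_k,v_k$. With $0/0:=0$, put
\[
V_k=\beta\Big(\frac{u_ku_k^T}{m_k(u_k)}+\frac{v_kv_k^T}{m_k(v_k)}\Big),\qquad
\Sigma_{k+1}=\Sigma_k+M_k^{1/2}V_kM_k^{1/2}.
\]
\item If $Q_{k+1}$ is empty, return $x_0$. Otherwise, if
$h(x_{k+1})\le\lambda+\eta$, return $x_{k+1}$.
\end{enumerate}
If no point has been returned, report failure.
\end{alg}

Each iteration makes five oracle calls. The damping factor $\theta_k$ is computed
from the second sample, so that it is conditionally independent of $\ell_k$. We
denote by $K\le N$ the number of iterations executed. The first step of the
analysis holds for every outcome of the random choices.

\begin{prop}\label{p.steps}
We have $\sum_{k<K}m_k(u_k)\le9\kappa$. Moreover, for every matrix $A$ with $n$
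columns and every $l\le K$,
\begin{equation}\label{e.steps}
\sum_{k<l}\big(\|Au_k\|+\|Av_k\|\big)\lesssim\kappa^4\|AP_l\|_F,\qquad
\sum_{k<l}\|Av_k\|^2\lesssim\frac{\kappa^7}N\|AP_l\|_F^2 .
\end{equation}
\end{prop}

\begin{proof}
We show by induction that $\tr\Sigma_k\le1$ for all $k\le K$. Assume this up to
some $k<K$. For $i\le k$ with $Q_{i+1}\ne\emptyset$, let
\[
d_i=W(Q_i,\Sigma_i)-W(Q_{i+1},\Sigma_i),\qquad
u=\zeta(Q_{i+1},\Sigma_i)-\zeta(Q_i,\Sigma_i).
\]
By \eqref{e.W}, these $d_i$ have sum at most $\frac12+\frac12\tr\Sigma_k\le1$. The
set $Q_{i+1}-z_i$ contains a vector within distance $1/N$ of $u$, and
$\|M_i\|\le2$. Proposition \ref{p.center} and $\sqrt{2d_i/N}\le d_i+1/(2N)$ give
\[
m_i(u_i)\le\|\Sigma_i^{1/2}u\|+\frac{\|u\|}{\sqrt N}+\frac{\sqrt2}N+2\|u\|^2
+\frac2{N^2}\le(2\kappa+5)d_i+\frac4N .
\]
An empty $Q_{i+1}$ occurs at most once, and then $m_i(u_i)\le\sqrt2+1$. Hence
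$\sum_{i\le k}m_i(u_i)\le2\kappa+12\le9\kappa$. It follows that
\[
\tr\Sigma_{k+1}\le\beta\sum_{i\le k}\big(\|u_i\|_i+\|v_i\|_i\big)
\le\beta(9\kappa+2\tau N)\le1 .
\]
This completes the induction and proves the first claim.

Since $V_k\preceq2\beta I$, Proposition \ref{p.matrix} applies to $S_k=NM_k$ with
$\Lambda=N+1$. The range of $V_k$ lies in that of $P_l$ for $k<l$, so
$\sum_{k<l}V_k\preceq\O(\kappa^4)P_l$. Taking the trace against $A^TA$, we get
\[
\sum_{k<l}\Big(\frac{\|Au_k\|^2}{m_k(u_k)}+\frac{\|Av_k\|^2}{m_k(v_k)}\Big)
\lesssim\kappa^5\|AP_l\|_F^2 .
\]
Now $m_k(v_k)\le2\tau+4N\tau^2\lesssim\kappa^2/N$, which gives the second
inequality in \eqref{e.steps}. The denominators have sum $\O(\kappa^2)$, so the
Cauchy--Schwarz inequality gives the first.
\end{proof}

We next introduce the smoothed objectives, which the algorithm never evaluates.
With $\E_w$ denoting the average over $w\sim\N(0,\rho^2P_k)$, put
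\[
F_k(x):=\E_wf(x+w),\qquad \bar g_k:=\E_w\nabla f(y_k+w),\qquad
\bar\ell_k(x):=F_k(y_k)+\langle\bar g_k,x-y_k\rangle .
\]
By convexity, $F_k\ge f$ and $F_k\ge\bar\ell_k$. Three nonnegative errors will
appear:
\begin{align*}
E_k&:=|\langle\bar g_k-g_k',v_k\rangle|+|\langle g_k'-g_k,u_k\rangle|
+\alpha^{-1}(F_k-\bar\ell_k)(y_k+\alpha v_k),\\
\delta_k&:=\E_w\langle\nabla f(y_k+w),w\rangle,\qquad
J_k:=F_{k+1}(x_{k+1})-F_k(x_{k+1}).
\end{align*}
Here $E_k$ collects noise and curvature, $\delta_k$ is the bias of the cut, and
$J_k$ is the cost of enlarging the smoothing subspace.

\begin{prop}\label{p.error}
Under (H1),
\[
\mathcal{E}:=\E\sum_{k<K}\big(E_k+\delta_k+J_k/\alpha\big)
\lesssim\kappa^7N\,\Omega(1,N).
\]
\end{prop}

\begin{proof}
Write $\nabla f$ as a sum of measurable subgradient selections of the terms in
\eqref{e.class}. Along the given trajectory, the three errors are subadditive in
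the terms. We may therefore bound the contribution of each term separately, and
we keep the same notation for a single term.

For a matrix $A$, put $t_k=\|A(P_{k+1}-P_k)\|_F$ and
$p_k=\|Au_k\|+\|Av_k\|+t_k/\sqrt N$. The projector $P_{k+1}-P_k$ has rank at most
two, so $t_k\le\sqrt2\|A\|$. Also $\sum_{k<l}t_k^2=\|AP_l\|_F^2$, and
\eqref{e.steps} gives
\begin{equation}\label{e.p}
\sum_{k<l}p_k\lesssim\kappa^4\|AP_l\|_F\qquad(l\le K).
\end{equation}

(i) \emph{A radial term $\varphi(\|Ax-b\|)$.} Let $a=\|A\|>0$, $\bar s=2a/N$, and
$s_k=\rho(\|AP_k\|_F^2+2a^2)^{1/2}$. The $s_k$ are nondecreasing, and for $k<K$
\begin{equation}\label{e.s}
\rho\|AP_{k+1}\|_F\le s_k,\qquad \sqrt2\rho a=s_0\le s_k\le\bar s .
\end{equation}
Fix $P_k$ and any point $y$. Put $\sigma=(\|Ay-b\|^2+s_k^2)^{1/2}$, so that
$\omega(\sigma)\le\omega(s_k)$. For $w\sim\N(0,\rho^2P_k)$ define
\[
U(w)=\|A(y+w)-b\|,\qquad Z(w)=|U(w)-\sigma|/(\rho a).
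\]
Then $U$ is a $\rho a$-Lipschitz function of a standard Gaussian vector, and
$\E_wU^2=\sigma^2-2\rho^2a^2$. By \eqref{e.gauss},
$0\le\sigma-\E_wU\le\sqrt3\rho a$. Thus $\E_wZ^2\le4$ and
$\mathbb{P}(Z\ge2+t)\le2e^{-t^2/2}$. Let $Z^*$ be the largest of the number $2$
and the values $Z(\pm w_k)$, $Z(\pm w_k')$, taken with $y=y_k$ for $k<K$. The
tail bound holds conditionally on the past, so a union bound gives
$\E Z^*\lesssim\kappa$.

Apply Proposition \ref{p.sphere} with this $\sigma$ at the points $y_k\pm w$. The
parts $\pm\omega(\sigma)A^TAw$ cancel in the average. Hence each of $g_k$, $g_k'$,
and $\bar g_k$ has the form $A^T(\omega(\sigma)(Ay_k-b)+e)$ with
$\|e\|\le\omega(s_k)\rho aZ^*$, and
\begin{equation}\label{e.noise}
|\langle\bar g_k-g_k',v_k\rangle|+|\langle g_k'-g_k,u_k\rangle|
\le2\omega(s_k)\rho aZ^*p_k .
\end{equation}
For arbitrary $y$ and $d$, the same proposition gives
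\[
\langle\nabla f(y+w+d)-\nabla f(y+w),d\rangle
\le2\omega(s_k)\big(\|Ad\|^2+\rho aZ(w)\|Ad\|\big).
\]
By convexity and averaging over $w$,
\begin{equation}\label{e.smooth}
F_k(y+d)-F_k(y)-\langle\E_w\nabla f(y+w),d\rangle
\le\omega(s_k)\big(2\|Ad\|^2+4\rho a\|Ad\|\big).
\end{equation}
With $y=y_k$ and $d=\alpha v_k$, this bounds the last part of $E_k$. With
$y=x_{k+1}$, averaging over $d\sim\N(0,\rho^2(P_{k+1}-P_k))$ gives
$J_k\le7\omega(s_k)\rho^2at_k$. Since $\rho/\alpha\le N^{-1/2}$ and
$\omega(s_k)\le\varphi'(\bar s)/s_k$, these bounds and \eqref{e.noise} imply
\begin{equation}\label{e.EJ}
E_k+J_k/\alpha\lesssim\frac{\varphi'(\bar s)}{s_k}
\big(\rho aZ^*p_k+\alpha\|Av_k\|^2\big).
\end{equation}

To sum over $k$, write $1/s_k=\int_{s_k}^\infty t^{-2}dt$. By \eqref{e.p} and
\eqref{e.s}, the $p_k$ with $s_k\le t$ have sum
$\O(\kappa^4\min\{t,\bar s\}/\rho)$. We treat $\|Av_k\|^2$ in the same way, using
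\eqref{e.steps}. As $\bar s/s_0=\sqrt{2N}$, we find
\begin{align*}
\rho\sum_{k<K}\frac{p_k}{s_k}&\lesssim
\kappa^4\int_{s_0}^\infty\frac{\min\{t,\bar s\}}{t^2}\,dt\lesssim\kappa^6,\\
\alpha\sum_{k<K}\frac{\|Av_k\|^2}{s_k}&\lesssim
\frac{\alpha\kappa^7}{N\rho^2}\int_0^\infty\frac{\min\{t,\bar s\}^2}{t^2}\,dt
=\frac{2\alpha\kappa^7\bar s}{N\rho^2}\lesssim\kappa^7a .
\end{align*}
These estimates hold for every outcome. The expected sum of \eqref{e.EJ} is
therefore $\O(\kappa^7a\varphi'(\bar s))=\O(\kappa^7N\varphi(a/N))$. Finally,
Proposition \ref{p.sphere} and $\E_w\|Aw\|^2\le s_k^2$ give
\[
\delta_k\le\omega(s_k)(s_k^2+2\rho as_k)\le3s_k\varphi'(s_k)\lesssim\varphi(a/N).
\]
Thus this term contributes $\O(\kappa^7N\varphi(a/N))$.

(ii) \emph{A term $\chi(Bx)$.} Take $A=B$. Every subgradient is $B^Te$ with
$\|e\|\le1$, and $J_k\le\rho t_k$. Hence $E_k+J_k/\alpha\le4p_k$ and
$\delta_k\le\rho\|B\|_F$. By \eqref{e.p}, the contribution is
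$\O(\kappa^4\|B\|_F)$.

(iii) \emph{The term $f_0$.} Take $A=I$, so that $\|AP_K\|_F^2\le2N$. Let $w^*$ be
the largest of $\rho\sqrt{2N}$ and the norms $\|w_k\|,\|w_k'\|$. By
\eqref{e.gauss}, $\E w^*\lesssim1/N$. The vectors $g_k,g_k',\bar g_k$ lie within
$Lw^*$ of $\nabla f_0(y_k)$. Therefore
\[
E_k\le2Lw^*p_k+\tfrac12L\alpha\|v_k\|^2,\qquad \delta_k\le2LN\rho^2,\qquad
J_k\le L\rho^2 .
\]
By \eqref{e.steps} and \eqref{e.p}, the contribution is $\O(\kappa^7L/\sqrt N)$.
Adding the contributions of all terms proves the result.
\end{proof}

\begin{thm}\label{t.stage}
Assume (H1) and \eqref{e.input}. Every point returned by Algorithm \ref{a.stage}
is a $3\eta$-solution. There is an absolute constant $c_0$ such that the
algorithm fails with probability at most $1/4$ whenever
$c_0(\ln N)^4\,\Omega(r,N)\le\eta$.
\end{thm}

\begin{proof}
If $h^*\le\lambda$, then $x^*$ belongs to every $Q_k$, because $\ell_k\le f$. An
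empty $Q_{k+1}$ therefore implies $h(0)-h^*<2\eta$. In the other case,
$h(x_{k+1})\le h(0)-\eta\le h^*+3\eta$. This proves the first claim.

Fix $k<K$. The function $q_k^*$ is convex and nonincreasing. Hence
$q_k^*(2\tau)-q_k^*(t)$ is at most $-\Gamma_k$ for $t\le\tau$, at most $0$ for
$\tau\le t\le2\tau$, and at most $\Gamma_k(t/\tau-2)$ for $t\ge2\tau$. Taking
$t=\|u_k\|_k$, we get in all cases
\[
q_k(v_k)\le q_k(u_k)+\Gamma_k\big(\|u_k\|_k/\tau-1\big).
\]
Let $\iota_k=1$ if $Q_{k+1}$ is empty, and $\iota_k=0$ otherwise. Then
$(\ell_k+\psi)(z_k+u_k)\le\lambda+2\eta\iota_k$. With
$e_k:=\bar\ell_k(z_k)-\ell_k(z_k)$, the last two inequalities give
\begin{equation}\label{e.modelbound}
\begin{split}
(\bar\ell_k+\psi)(z_k+v_k)\le{}&\lambda+2\eta\iota_k+e_k
+\Gamma_k\big(\|u_k\|_k/\tau-1\big)\\
&+\langle\bar g_k-g_k',v_k\rangle+\langle g_k'-g_k,u_k\rangle .
\end{split}
\end{equation}
Let $H_k=F_k+\psi$ and
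$\tilde x=y_k+\alpha v_k=(1-\alpha)x_k+\alpha(z_k+v_k)$. Since $\bar\ell_k+\psi$
is convex and at most $H_k$,
\[
H_k(\tilde x)\le(1-\alpha)H_k(x_k)+\alpha(\bar\ell_k+\psi)(z_k+v_k)
+(F_k-\bar\ell_k)(\tilde x).
\]
Iteration $k$ is executed, so $H_k(x_k)\ge h(x_k)\ge\lambda+\eta$. Together with
\eqref{e.modelbound}, this yields
\[
H_k(\tilde x)-H_k(x_k)\le\alpha\big(-\eta-\Gamma_k+\Gamma_k\|u_k\|_k/\tau
+2\eta\iota_k+e_k+E_k\big).
\]
Now $x_{k+1}=(1-\theta_k)x_k+\theta_k\tilde x$, where
$\theta_k(\eta+\Gamma_k)=\eta$ and $\theta_k\le1$. Convexity of $H_k$ gives
\begin{equation}\label{e.descent}
\frac{H_{k+1}(x_{k+1})-H_k(x_k)}\alpha\le-\eta+\frac{\eta\|u_k\|_k}\tau
+2\eta\iota_k+\theta_ke_k+E_k+\frac{J_k}\alpha .
\end{equation}

Condition on everything that precedes Step 2 of iteration $k$. Then $\theta_k$
depends only on $w_k'$, while $e_k$ depends only on $w_k$ and has mean
$\delta_k\ge0$. The conditional mean of $\theta_ke_k$ is thus at most $\delta_k$.
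Moreover, $H_0(x_0)=h(0)$ and $H_K(x_K)\ge h^*\ge h(0)-4\eta$. Summing
\eqref{e.descent}, taking expectations, and using Proposition \ref{p.steps}, we
obtain
\[
\E K\le\frac4\alpha+\frac{9\kappa}\tau+2+\frac{\mathcal{E}}\eta
\le\frac{3N}{16}+\frac{\mathcal{E}}\eta .
\]
By Proposition \ref{p.error}, a suitable $c_0$ ensures
$\mathcal{E}\le\eta N/16$, and then $\E K\le N/4$. Failure requires $K=N$, so
Markov's inequality completes the proof.
\end{proof}

\subsection{A parameter-free algorithm and its complexity}
Algorithm \ref{a.stage} detects its own success. We can therefore find an
adequate $N$ by doubling. The value $\mu=0$ is always admissible below, and we
then read $\sqrt{2\Delta/\mu}$ as $+\infty$.

\begin{alg}[parameter-free method]\label{a.main}
The input is $\eps>0$ and $\mu\ge0$.
\begin{enumerate}
\item Let $\ell$ be the linearization of $f$ at some $x'\in C$. Let $\bar x$
minimize $\ell+\psi$ over $C$, and put $\Delta=f(\bar x)-\ell(\bar x)$.
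\item If $\Delta\le\eps$, return $\bar x$.
\item Put $r=\min\{R,\sqrt{2\Delta/\mu}\}$ and $\eta=\Delta/4$. Run Algorithm
\ref{a.stage} from $\bar x$ with $N=64,128,\dots$ until it returns a point.
Replace $\bar x$ by this point and $\Delta$ by $3\Delta/4$. Go to Step 2.
\end{enumerate}
\end{alg}

\begin{thm}\label{t.main}
Assume (H1), and let $T=T(R,\eps)$ be given by \eqref{e.Omega}. Algorithm
\ref{a.main} stops almost surely, and its output is an $\eps$-solution of
\eqref{e.prob}. Its expected number of oracle calls is bounded as follows.

\noindent(i) If $\mu>0$, it is $\O(T_\mu\ln^4T_\mu\,\ln T)$, where
$T_\mu=T(\sqrt{2\eps/\mu},\eps)$.

\noindent(ii) For every $\mu\ge0$, it is $\O(T\ln^4T)$.
\end{thm}

\begin{proof}
The inequality $h(\bar x)-h^*\le\Delta$ holds after Step 1. It implies
\eqref{e.input}, and Theorem \ref{t.stage} shows that Step 3 preserves it. Hence
the output is an $\eps$-solution.

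Let $\Delta_0$ be the initial value of $\Delta$. Then
\[
\Delta_0\le\langle\nabla f(\bar x)-\nabla f(x'),\bar x-x'\rangle\le8\,\Omega(R,1).
\]
Indeed, Proposition \ref{p.sphere} with $\sigma=\|Ax'-b\|+aR$ and $a=\|A\|$ bounds
the contribution of a radial term by $4\omega(aR)(aR)^2\le8\varphi(aR)$. The other
terms contribute at most $2R\|B_i\|_F$ and $LR^2$. By \eqref{e.scale},
$\Delta_0\le8T^2\eps$. Thus Step 3 is executed $\O(\ln T)$ times.

Consider an execution with values $\Delta_i>\eps$ and $r_i$, and put
$T_i=T(r_i,\Delta_i)$. For $N\ge T_i$, \eqref{e.scale} gives
$\Omega(r_i,N)\le\Delta_iT_i/N$. The condition of Theorem \ref{t.stage} therefore
holds for all $N$ above a threshold of size $\O(T_i\ln^4T_i)$. Beyond it, each
run doubles the budget and fails with conditional probability at most $1/4$. The
expected cost of this execution is $\O(T_i\ln^4T_i)$.

(i) By \eqref{e.scale},
$\Omega(r_i,T_\mu)\le(\Delta_i/\eps)\,\Omega(\sqrt{2\eps/\mu},T_\mu)\le\Delta_i$.
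Hence $T_i\le T_\mu$ for all $i$.

(ii) Since $r_i\le R$, \eqref{e.scale} gives
$T_i\le\max\{2,T\sqrt{\eps/\Delta_i}\}\le T$. The $\Delta_i$ form a geometric
sequence, so $\sum_iT_i\lesssim T+\ln T$.
\end{proof}

For \eqref{e.model} we have $\Omega(r,N)\le G(r/N)^{1+\nu}$. This gives the upper
bounds in Table \ref{t.comp}.

\begin{cor}\label{c.upper}
Let $f$ be of the form \eqref{e.model}. Then Theorem \ref{t.main} holds with
\[
T\le2+R\,(G/\eps)^{\frac1{1+\nu}},\qquad
T_\mu\le2+\sqrt{2/\mu}\;G^{\frac1{1+\nu}}\,\eps^{-\frac{1-\nu}{2+2\nu}} .
\]
\end{cor}

\section{Lower complexity bounds}\label{s.lower}
A single radial term suffices for the lower bounds. For deterministic methods,
the order in the next theorem is that of {\sc Nemirovski} \cite{Nem} for linear
equations. Since Algorithm \ref{a.main} is randomized, we include a proof
covering randomized methods. It uses the Wishart technique of {\sc Braverman}
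et al.\ \cite{BHSW}.

\begin{thm}\label{t.lower}
Let $\varphi$ be a profile, let $a,r>0$, and let $n=9(q+1)$ with an integer
$q\ge0$. For every randomized method making at most $q$ oracle calls, there are
$A\in\R^{n\times n}$ and $x^\circ\in\R^n$ with $\|A\|\le a$ and
$\|x^\circ\|\le r$ such that the following holds. On
$f(x)=\varphi(\|A(x-x^\circ)\|)$, the output $\hat x$ satisfies
\[
f(\hat x)\ge\varphi\Big(\frac{ar}{2700(q+1)}\Big)
\]
with probability at least $1/2$.
\end{thm}

\begin{proof}
Under $\mathbb{P}_d$, where $d\in\{n,n+1\}$, let $Y$ be a $d\times(n+1)$ matrix
with independent standard normal entries, and let $S=Y^TY$. Put
$t=r/(10\sqrt n)$ and
\[
f(x)=\varphi\Big(\frac a{3\sqrt n}\,\|Y(x,t)\|\Big),
\]
where $(x,t)\in\R^{n+1}$. The oracle returns the subgradient $0$ at a zero
residual. Its answer at $x$ is then determined by $S(x,t)$. We give the method
these products and count $\hat x$ as one more query. By orthogonalization, we may
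assume that it applies $S$ to orthonormal vectors $e_1,\dots,e_{q+1}$, chosen
adaptively.

We claim that before query $i$, the matrix $S$ is a known matrix plus a matrix
$S_i$ whose conditional law is Wishart on $\{e_1,\dots,e_{i-1}\}^\perp$ with
$d-i+1$ degrees of freedom. This holds for $i=1$. In an orthonormal basis
starting with $e_i$, represent $S_i$ as $[y,Y']^T[y,Y']$ with standard Gaussian
entries. The answer $S_ie_i$ is equivalent to the pair $\|y\|^2$ and
$Y'^Ty/\|y\|$. These are independent, the first is $\chi^2_{d-i+1}$, and the
second is a standard Gaussian vector. The undetermined part
$S_{i+1}=Y'^T(I-yy^T/\|y\|^2)Y'$ is independent of both and is Wishart with one
degree of freedom fewer. This proves the claim.

Only the $\chi^2$ variables thus distinguish the two values of $d$. If
$U\sim\chi^2_k$, the density of $\chi^2_{k+1}$ with respect to $\chi^2_k$ is
$\sqrt U/\E\sqrt U$. By Jensen's inequality and \eqref{e.gauss},
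\[
\mathrm{KL}(\chi^2_{k+1}\,\|\,\chi^2_k)\le\ln\frac{k}{(\E\sqrt U)^2}
\le\ln\frac k{k-1}.
\]
By the chain rule, the divergence between the two laws of the transcript is at
most $\ln(n/(n-q-1))\le1/8$. By Pinsker's inequality, their total variation
distance is at most $1/4$.

Under $\mathbb{P}_{n+1}$, the minimum of $\|Y(x,t)\|/t$ over $x$ is the distance
from the last column of $Y$ to the span of the others. It is distributed as
$|\gamma_0|$ for a standard normal $\gamma_0$, and
$\mathbb{P}(|\gamma_0|\le s)\le0.8s$. The event $\|Y(\hat x,t)\|\ge t/10$ therefore
has probability at least $0.92$. It is determined by the transcript, so its
probability under $\mathbb{P}_n$ is at least $0.67$.

Under $\mathbb{P}_n$, the kernel of $Y$ is a uniformly distributed line. Hence
$Y(x^\circ,t)=0$ for a point $x^\circ$ whose norm is distributed as
$t\|\gamma\|/|\gamma_0|$, with an independent standard Gaussian
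$\gamma\in\R^n$. This norm exceeds $r$ with probability at most $0.08$. The
matrix $Y_0$ of the first $n$ columns satisfies $\|Y_0\|>3\sqrt n$ with
probability at most $e^{-n/2}<0.02$ \cite{DavS}. Put $A=aY_0/(3\sqrt n)$. With
probability above $1/2$ we then have $\|A\|\le a$, $\|x^\circ\|\le r$, and
$\|A(\hat x-x^\circ)\|\ge ar/(300n)$. Fixing a suitable $Y$ proves the theorem.
\end{proof}

\begin{cor}\label{c.lower}
Let $C$ be the ball of diameter $R$ centered at $0$, and let
$\psi=\frac\mu2\|\cdot\|^2$. Suppose that, in every dimension and for every $f$ of
the form \eqref{e.model} with given $G$ and $\nu$, a method finds an
$\eps$-solution with probability at least $2/3$ using at most $q$ calls.

\noindent(i) If $\mu>0$ and $\eps\le\mu R^2/8$, then
$q+1\gtrsim\mu^{-1/2}G^{1/(1+\nu)}\eps^{-(1-\nu)/(2+2\nu)}$.

\noindent(ii) If $\mu=0$, then $q+1\gtrsim R\,(G/\eps)^{1/(1+\nu)}$.
\end{cor}

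\begin{proof}
Use Theorem \ref{t.lower} with $\varphi(t)=t^{1+\nu}$ and $a=G^{1/(1+\nu)}$. Take
$r=\sqrt{2\eps/\mu}$ in case (i) and $r=R/2$ in case (ii). In both cases
$x^\circ\in C$ and $h^*\le h(x^\circ)\le\eps$. Every $\eps$-solution thus has
$f\le2\eps$, which forces $G\,(r/(2700(q+1)))^{1+\nu}\le2\eps$.
\end{proof}

The same bounds hold for the worst-case expected cost of a method that is always
correct, as one sees by stopping it at three times that cost. Hence Corollary
\ref{c.upper} is optimal up to logarithmic factors.

\section{Applicability of the method}\label{s.appl}
\subsection{Solving the auxiliary problems}
Steps 3 and 4 of Algorithm \ref{a.stage} are convex problems involving only $C$,
$\psi$, and stored data. The matrices $\Sigma_k$ and $P_k$ have rank at most $2k$.

The center in Step 1 can be sampled. Let $z_k$ be the average of
$p=\lceil8N^2\ln(32N)\rceil$ independent projections $\Pi_{Q_k}\xi$ with
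$\xi\sim\N(0,\Sigma_k)$. Then $z_k\in Q_k$. By Hoeffding's inequality in Hilbert
space \cite{Pin}, it misses the tolerance $1/N$ with probability at most
$2e^{-p/(8N^2)}\le1/(16N)$. With probability at least $15/16$, a run therefore
coincides with one in which inaccurate averages are replaced by exact centers.
The failure probability in Theorem \ref{t.stage} rises to at most $5/16$, and
returned points remain correct. The doubling argument needs only a constant below
$1/2$, so Theorem \ref{t.main} holds for this implementation.

\subsection{Examples}
(i) \emph{A smooth loss with norm penalties.} Let
$f(x)=f_0(x)+\sum_j\|A_jx-b_j\|$ and $G=\sum_j\|A_j\|$. This covers total variation
and overlapping group penalties, even when the oracle does not separate them from
the loss. Here $T\le2+2GR/\eps+(2LR^2/\eps)^{2/3}$. Hinge losses, as in
\cite[Section 5.3]{Aho}, are the rank-one case, since $[t]_+=(t+|t|)/2$.

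(ii) \emph{Distance to a sum of ellipsoids.} Let $\mathcal{K}$ be the Minkowski sum
of the unknown ellipsoids $\{A_j^Ty\mid\|y\|\le1\}$, and let $p\in\R^n$. Maximizing
a linear function over $\mathcal{K}$ provides an oracle for
$f(x)=\sum_j\|A_jx\|-\langle p,x\rangle$. The minimum of $f$ over the unit ball is
$-\operatorname{dist}(p,\mathcal{K})$. This distance can thus be found to accuracy
$\eps$ with $\O(T\ln^4T)$ expected linear maximizations, where $T=2+2G/\eps$.

\section{Final remarks}\label{s.final}
For sums of Euclidean norms and their powers, subgradients of the whole sum
suffice to reach the exponents that smoothing obtains from the individual terms.
No randomized black-box method has better exponents.

The result concerns oracle calls. The method stores its cuts, queries $f$ near
but possibly outside $C$, and solves polynomially many auxiliary problems. We
report no numerical experiments and make no claim about practical speed. The
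constant $G=\sum_j\|A_j\|$ can exceed both the Lipschitz constant of the sum and
the constant obtained by smoothing with known matrices. Optimality is proved for
the class \eqref{e.model} as a whole. We do not claim it for subclasses with
restricted ranks, for the term $Lr^2/N^{3/2}$, or for the power of the logarithm.

The proof uses randomization and the rotational symmetry of the terms. It leaves
open whether a deterministic method attains the same rate, and whether the rate
extends to the penalties $[\|Ax-b\|-\langle c,x\rangle-d]_+$ of general
second-order cone programs.

\begin{thebibliography}{99}\small
\bibitem{Aho} M. Ahookhosh, Accelerated first-order methods for large-scale convex
minimization, arXiv:1604.08846 (2016).
\bibitem{ACCO} K.D. Andersen, E. Christiansen, A.R. Conn, M.L. Overton, An
efficient primal-dual interior-point method for minimizing a sum of Euclidean
norms, SIAM J. Sci. Comput. 22 (2000).
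\bibitem{BLM} S. Boucheron, G. Lugosi, P. Massart, Concentration Inequalities,
Oxford University Press (2013).
\bibitem{BHSW} M. Braverman, E. Hazan, M. Simchowitz, B. Woodworth, The gradient
complexity of linear regression, COLT (2020).
\bibitem{BKLLS} S. Bubeck, B. Klartag, Y.T. Lee, Y. Li, M. Sellke, Chasing nested
convex bodies nearly optimally, SODA (2020).
\bibitem{BGMM} B. Bullins, C. Guzm\'an, D. Mart\'inez-Rubio, M. Molina, The
first-order oracle complexity of Lipschitz convex optimization in nondual
settings, arXiv:2609.20687 (2026).
\bibitem{DavS} K.R. Davidson, S.J. Szarek, Local operator theory, random matrices
and Banach spaces, Handbook of the Geometry of Banach Spaces, Vol. 1 (2001).
\bibitem{DiaG} J. Diakonikolas, C. Guzm\'an, Optimization on a finer scale: bounded
local subgradient variation perspective, arXiv:2403.16317 (2024).
\bibitem{DBW} J.C. Duchi, P.L. Bartlett, M.J. Wainwright, Randomized smoothing for
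stochastic optimization, SIAM J. Optim. 22 (2012).
\bibitem{Lan} G. Lan, Bundle-level type methods uniformly optimal for smooth and
nonsmooth convex optimization, Math. Program. 149 (2015).
\bibitem{LNN} C. Lemar\'echal, A. Nemirovski, Yu. Nesterov, New variants of bundle
methods, Math. Program. 69 (1995).
\bibitem{LinZ} Z. Lin, Z. Zhang, Accelerated prox-level methods for unknown
piecewise-smooth optimization I: convex optimization, arXiv:2601.14680 (2026).
\bibitem{MBGM} D. Mart\'inez-Rubio, B. Bullins, C. Guzm\'an, M. Molina, Near-optimal
acceleration for smooth $\ell_p/\ell_q$ nondual convex first-order oracle
optimization, arXiv:2609.21880 (2026).
\bibitem{MarG} D. Mart\'inez-Rubio, C. Guzm\'an, Stable movement for nondual
Lipschitz convex optimization: efficiency and nearly optimal oracle rates,
arXiv:2609.20701 (2026).
\bibitem{Nem} A. Nemirovski, Information-based complexity of linear operator
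equations, J. Complexity 8 (1992).
\bibitem{NemY} A. Nemirovski, D. Yudin, Problem Complexity and Method Efficiency in
Optimization, Wiley (1983).
\bibitem{NesS} Yu. Nesterov, Smooth minimization of non-smooth functions, Math.
Program. 103 (2005).
\bibitem{NesU} Yu. Nesterov, Universal gradient methods for convex optimization
problems, Math. Program. 152 (2015).
\bibitem{Pin} I. Pinelis, Optimum bounds for the distributions of martingales in
Banach spaces, Ann. Probab. 22 (1994).
\bibitem{Shor} N.Z. Shor, Minimization Methods for Non-Differentiable Functions,
Springer (1985).
\bibitem{XinD} B. Xin, Q. Deng, Optimal first-order methods for a class of
structured H\"older-smooth problems, arXiv:2610.21595 (2026).
\end{thebibliography}

\end{document}
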